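\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\UE}{\mathrm{UE}}
\newcommand{\EE}{\mathrm{EE}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\MRCA}{\operatorname{MRCA}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Rooted Species Trees from Exchangeable Models\\ and Their Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extended exchangeable model of Allman, Long, and Rhodes describes genomic site patterns through the symmetries a species tree imposes on them, with no molecular clock. They showed that the rooted tree is generically identifiable when there are at least four states. In this work, we settle the question for every number of states. Three states suffice on all trees, while with two states a tree is generically identifiable exactly when no leaf is a grandchild of its root. We then extend both results to mixtures with exponentially many classes. Among trees with at least $b$ disjoint clades of three or more taxa, the number of classes that can be tolerated is $2^{\Theta(b)}$, uniformly in the numbers of states and taxa. We also determine the dimension of the unmixed model on every tree.
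\end{abstract}

\section{Introduction}

The SVDquartets method of Chifman and Kubatko \cite{CK14,CK15} infers a species tree from genomic site patterns without estimating gene trees. It works because two lineages entering the same ancestral population are exchangeable, and it remains valid without a molecular clock \cite{LK19}. Allman, Long, and Rhodes \cite{ALR23} turned this exchangeability into the definition of two models. Their \emph{ultrametric exchangeable} (UE) model consists of the distributions with the symmetries of an ultrametric tree. Their \emph{extended exchangeable} (EE) model consists of those that acquire these symmetries after a further Markov process is run at each leaf.

Theorem 7.2 of \cite{ALR23} states that the rooted tree is generically identifiable under the EE model on $\kappa\ge4$ states. To our knowledge, this is the strongest result on rooted trees for the model. For $\kappa=3$ that work finds non-trivial invariants on three taxa, but does not show that they separate trees. For $\kappa=2$ it finds that there are none on three taxa, which leaves open whether larger trees can be rooted. The theorem also concerns a single class of sites. This costs nothing for the UE model, which is convex. The EE model, however, uses the same leaf processes for all sites, and so does not in general accommodate classes of sites that depart from a clock in different ways.

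In this work, we remove the restriction on $\kappa$ and allow many classes. For one class, Theorem \ref{thm:one} lists all trees that fit a generic distribution. If $\kappa\ge3$ only the true tree does. If $\kappa=2$ there is one further tree for each leaf that is a grandchild of the root, obtained by moving the root to the pendant edge of that leaf. Theorem \ref{thm:mix} shows that the list is unchanged for mixtures of $r$ classes, among trees with at least $14\lceil\log_2r\rceil+9$ disjoint clades of three or more taxa. For almost all large trees this permits a number of classes exponential in the number of taxa. Theorem \ref{thm:fail} shows that the logarithmic requirement is optimal up to a constant factor.

The closest earlier result on mixtures is that of Rhodes and Sullivant \cite{RS12}, extended to equivariant models in \cite{KS25}. For the general Markov model, with no coalescent, they proved that the unrooted tree and numerical parameters of an $r$-class mixture on any one $n$-taxon binary tree are generically identifiable if $r<\kappa^{\lceil n/4\rceil-1}$. We follow their plan of first finding structure that competing trees must share and then using it to separate the classes. Their argument applies Kruskal's theorem \cite{Kru77} to the conditional independence at a node, which the EE model lacks. The answer is also different: under the EE model, four classes can already hide the topology of a caterpillar tree, however many taxa it has.

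We review the models in Section \ref{sec:models} and express them in moment coordinates. In Section \ref{sec:dim} we give a normal form, and with it the dimension of the EE model. Section \ref{sec:triples} treats three taxa, and Section \ref{sec:one} establishes identifiability for one class. In Section \ref{sec:mix} we turn to mixtures, and in Section \ref{sec:fail} we show that identifiability is lost when there are too many classes.

\section{Exchangeable models and their mixtures}\label{sec:models}

Throughout, trees are rooted, binary, and topological, on a set $X$ of $n\ge3$ taxa. A \emph{clade} is the set of taxa below a node, possibly a leaf, and $\langle a,b\rangle$ is the smallest clade containing $a$ and $b$. Thus $\{a,b\}$ is a 2-clade of the induced tree $\psi^+|_Y$ exactly when $Y\cap\langle a,b\rangle=\{a,b\}$.

Let $\kappa\ge2$ and $V=\RR^\kappa$. Write $\varepsilon(v)$ for the sum of the entries of $v\in V$, and $u\in V$ for the uniform distribution. A tensor $P\in V^{\otimes X}$ is \emph{normalized} if its entries sum to 1, and is a \emph{distribution} if they are also non-negative. Its marginalization to $Y\subseteq X$ is $P|_Y$.

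\begin{defn}[\cite{ALR23}]
Let $L(\psi^+)$ be the linear space of real tensors $P$ such that $P|_Y$ is symmetric in $a,b$ whenever $\{a,b\}$ is a 2-clade of $\psi^+|_Y$. The model $\UE_\kappa(\psi^+)$ is the set of distributions in $L(\psi^+)$. The model $\EE_\kappa(\psi^+)$ is the set of distributions that can be carried into $\UE_\kappa(\psi^+)$ by applying a non-singular Markov matrix in each index.
\end{defn}

Let $G$ be the group of invertible linear maps of $V$ that preserve $\varepsilon$. Then $G^X$ acts on tensors, one factor in each index, and we set
$$\cC(\psi^+)=\{gQ: g\in G^X,\ Q\in L(\psi^+)\}.$$
Marginalization sends $L(\psi^+)$ into $L(\psi^+|_Y)$ and $\cC(\psi^+)$ into $\cC(\psi^+|_Y)$. Our first observation is that non-negativity of the Markov matrices imposes no constraint.

\begin{lemma}\label{lem:group}
$\EE_\kappa(\psi^+)$ is the set of distributions in $\cC(\psi^+)$.
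\end{lemma}

\begin{proof}
Non-singular Markov matrices act as elements of $G$, which gives one inclusion. For the other, let $P=gQ$ be a distribution with $Q\in L(\psi^+)$, and consider the Jukes-Cantor maps
$$J_\lambda v=\lambda v+(1-\lambda)\varepsilon(v)u.$$
As $\lambda\to0$, each $J_\lambda g_x^{-1}$ tends to $J_0$, whose entries are positive. So for small $\lambda>0$ these maps are given by non-singular Markov matrices. They carry $P$ to the distribution $J_\lambda^{\otimes X}Q$. This lies in $L(\psi^+)$, since applying one element of $G$ in every index commutes with marginalizing and with exchanging indices.
\end{proof}

\begin{defn}
The \emph{$r$-class mixture model} $\EE^r_\kappa(\psi^+)$ is the set of distributions $\sum_{j=1}^rw_jP_j$ with $P_j\in\EE_\kappa(\psi^+)$, $w_j\ge0$, and $\sum_jw_j=1$.
\end{defn}

We take as parameters the weights $w_j$, the elements $g_j\in G^X$, and the normalized $Q_j\in L(\psi^+)$, with $P_j=g_jQ_j$. They form a set with non-empty interior in the affine space obtained by dropping the requirements of non-negativity and invertibility. A statement holds \emph{generically} if it holds off the zero set of a non-zero polynomial in the parameters. To show that a polynomial is non-zero, we may evaluate it anywhere in that affine space. When $r=1$ our polynomials will be polynomials in $P$, so the exceptional distributions have lower dimension than the model, as in \cite{ALR23}.

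\subsection{Moment coordinates}

We use moments as coordinates, as Zwiernik and Smith did for binary latent tree models \cite{ZS12}. In these coordinates $G$ is the affine group, a description used by Sumner \cite{Sum17}.

Let $m=\kappa-1$ and $W=\RR^m$, with standard basis $e_1,\dots,e_m$. Identify $V$ with $\RR\oplus W$ by $v\mapsto(\varepsilon(v);v_1,\dots,v_m)$. Then
$$V^{\otimes X}=\bigoplus_{S\subseteq X}W^{\otimes S},$$
and the component of $P$ in $W^{\otimes S}$ is its \emph{moment} $\mu_S$. The moments of $P|_Y$ are the $\mu_S$ with $S\subseteq Y$. Therefore $L(\psi^+)$ is defined by the conditions
\begin{equation}\label{eq:L}
\mu_{Z\cup\{a\}}=\mu_{Z\cup\{b\}},\qquad \mu_{Z\cup\{a,b\}}\text{ is symmetric in }a,b,
\end{equation}
for all $a\ne b$ and $Z\subseteq X\setminus\langle a,b\rangle$. In the first condition, the index of $a$ is matched with that of $b$.

An element $g_x\in G$ has the form $(t;y)\mapsto(t;H_xy+tz_x)$, with \emph{linear part} $H_x\in GL_m$ and \emph{translation} $z_x\in W$. A normalized tensor is \emph{centered} if its means $\mu_x$ all vanish. Translations carry each normalized $P$ to a unique centered tensor $P^\circ$, whose moments are the \emph{central moments} $\nu_S$ of $P$. These are polynomials in $P|_S$, and
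\begin{equation}\label{eq:equiv}
\nu_S(gP)=\Big(\bigotimes_{x\in S}H_x\Big)\nu_S(P).
\end{equation}
A normalized $Q\in L(\psi^+)$ has equal means, so $Q^\circ\in L(\psi^+)$ as well.

We view $\nu_{xy}$ as an $m\times m$ matrix with rows indexed by $x$, so that $\nu_{yx}=\nu_{xy}^T$. A normalized tensor is \emph{regular} if every $\nu_{xy}$ is invertible. Equivalently, all its 2-taxon marginalizations are invertible.

\begin{ex}\label{ex:three}
For $\psi^+=((a,b),c)$, conditions \eqref{eq:L} say that the three means agree, that $\mu_{ab}$ and $\mu_{ac}=\mu_{bc}$ are symmetric matrices, and that $\mu_{abc}$ lies in $S^2W\otimes W$. Here $S^2W$ denotes the symmetric $m\times m$ matrices.
\end{ex}

To construct points of $L(\psi^+)$ on larger trees, for non-empty $S\subseteq X$ let
$$N(S)=\{\MRCA(x,y):x,y\in S,\ x\ne y\}.$$
A node lies in $N(S)$ exactly when $S$ meets the clades of both its children. Call $S$ and $S'$ \emph{equivalent} if $N(S)=N(S')$.

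The \emph{slots} of $S$ are the clades of those children of nodes in $N(S)$ that have no node of $N(S)$ at or below them. A singleton has the one slot $X$. The slots are disjoint and depend only on $N(S)$, and $S$ consists of one taxon from each. Any other choice of one taxon per slot has the same pairwise MRCAs. Thus these choices are exactly the sets equivalent to $S$, and matching taxa by slot gives an isomorphism of their induced trees.

\begin{lemma}\label{lem:free}
Prescribe $\mu_\emptyset$ arbitrarily. For one set $S$ in each equivalence class, prescribe any $\mu_S\in W^{\otimes S}$ that is symmetric in every 2-clade of $\psi^+|_S$, and copy it to the equivalent sets by matching slots. The resulting tensor lies in $L(\psi^+)$.
\end{lemma}

\begin{proof}
If $Z$ avoids $\langle a,b\rangle$, then $\MRCA(a,z)=\MRCA(b,z)$ for all $z\in Z$. So $Z\cup\{a\}$ and $Z\cup\{b\}$ are equivalent, with $a$ and $b$ in the same slot. Also $\{a,b\}$ is a 2-clade of the tree induced on $Z\cup\{a,b\}$. Both conditions in \eqref{eq:L} follow.
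\end{proof}

Taking $\mu_\emptyset=1$, zero means, and all $\mu_{xy}=I$ shows that generic distributions in $\EE_\kappa(\psi^+)$ are regular.

\section{Dimension of EE models}\label{sec:dim}

Let $d_\kappa(\psi^+)=\dim L(\psi^+)-1$ be the dimension of the UE model. A recursion for it is given in \cite[Theorem 4.1]{ALR23}. For the EE model, that work gives an upper bound on three taxa. The exact value on any tree is as follows.

\begin{thm}\label{thm:dim}
For every $\kappa\ge2$ and every tree $\psi^+$ on $n$ taxa,
$$\dim\EE_\kappa(\psi^+)=d_\kappa(\psi^+)+(2n-3)\binom\kappa2.$$
\end{thm}

We prove this by showing that suitable leaf matrices can be computed from $P$. Let $A,B$ be the clades of the children of the root, and fix $a_0\in A$ and $b_0\in B$. For a regular $P$, let $h\in G^X$ have zero translations and linear parts
$$h_a=\nu_{ab_0}^{-1}\quad(a\in A),\qquad h_b=\nu_{b_0a_0}\nu_{ba_0}^{-1}\quad(b\in B).$$

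\begin{lemma}\label{lem:normal}
A regular tensor $P$ lies in $\cC(\psi^+)$ if and only if $hP^\circ\in L(\psi^+)$. In that case $\mu_{ab}(hP^\circ)=I$ for all $a\in A$, $b\in B$.
\end{lemma}

\begin{proof}
Sufficiency is clear. If $P\in\cC(\psi^+)$, then by \eqref{eq:equiv}, $P^\circ$ is obtained from a centered $Q\in L(\psi^+)$ by linear maps $H_x$. By \eqref{eq:L}, $\mu_{ab}(Q)$ is the same matrix $\Sigma$ for all $a\in A$, $b\in B$. Thus $\nu_{ab}(P)=H_a\Sigma H_b^T$, and
\begin{equation}\label{eq:h}
h_aH_a=H_{b_0}^{-T}\Sigma^{-1},\qquad h_bH_b=H_{b_0}.
\end{equation}
So $hP^\circ$ arises from $Q$ by applying one linear map throughout $A$ and another throughout $B$. This preserves \eqref{eq:L} for pairs of taxa on the same side of the root. For pairs on opposite sides only $Z=\emptyset$ occurs. There the conditions hold because the means are zero and, by \eqref{eq:h}, $\mu_{ab}(hP^\circ)=I$.
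\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
To a regular $P\in\cC(\psi^+)$ associate its $n$ means, the $n-1$ matrices $h_x$ with $x\ne b_0$, and $Q=hP^\circ$. Note that $h_{b_0}=I$. These data determine $P$. Conversely, take any means, any invertible matrices $h_x$ with $h_{b_0}=I$, and any regular centered $Q\in L(\psi^+)$ with $\mu_{a_0b_0}=I$. By \eqref{eq:h}, the translate of $h^{-1}Q$ with those means returns the same data. We thus have a bijection, rational in both directions.

By Lemma \ref{lem:free}, fixing the common mean and the symmetric matrix $\mu_{a_0b_0}$ imposes $m+\binom\kappa2$ independent conditions on the normalized tensors in $L(\psi^+)$. The regular part of $\cC(\psi^+)$ therefore has dimension
$$nm+(n-1)m^2+d_\kappa(\psi^+)-m-\binom\kappa2=d_\kappa(\psi^+)+(2n-3)\binom\kappa2.$$
This set and $\EE_\kappa(\psi^+)$ are both semialgebraic, and both are images of Zariski dense sets of parameters. So they have the same Zariski closure and the same dimension.
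\end{proof}

On three taxa, $d_\kappa=(\kappa^3+\kappa)/2-1$ by Example \ref{ex:three}, and the EE model has codimension $3\binom\kappa3$. For DNA its dimension is 51, where the bound of \cite{ALR23} is 57.

\section{Rooted triples from third moments}\label{sec:triples}

The invariants of \cite[Proposition 6.1]{ALR23}, like those of \cite{AR03}, use a quotient of 2-taxon marginalizations to compensate for unequal processes at two leaves. We apply this device to central moments, in two indices at once. For a regular $P$ and distinct taxa $a,b,c$, set
$$\tau_{abc}=\big(I\otimes\nu_{ac}\nu_{bc}^{-1}\otimes\nu_{ab}\nu_{cb}^{-1}\big)\,\nu_{abc}\in W^{\otimes3}.$$
This one tensor tests all three rooted triples.

\begin{prop}\label{prop:tau}
Let $\psi^+$ be a tree on $\{a,b,c\}$ and let $P\in\EE_\kappa(\psi^+)$ be regular. Then $\tau_{abc}$ is symmetric in the two indices of the 2-clade of $\psi^+$. If $\tau_{abc}$ is fully symmetric, then $P$ lies in the EE model of all three trees. Otherwise it lies only in that of $\psi^+$.
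\end{prop}

\begin{proof}
By \eqref{eq:equiv}, replacing $P$ by $gP$ replaces $\tau_{abc}$ by $H_a^{\otimes3}\tau_{abc}$, which has the same symmetries. So we may work with a regular centered tensor in $L(\psi^+)$, for which $\nu_{abc}$ is symmetric in the 2-clade.

If the 2-clade is $\{a,b\}$, then $\nu_{ac}\nu_{bc}^{-1}=I$. If it is $\{a,c\}$, then $\nu_{ab}\nu_{cb}^{-1}=I$. If it is $\{b,c\}$, then $\nu_{ac}=\nu_{ab}$ and $\nu_{bc}=\nu_{cb}$. In each case the same matrix acts in both indices of the 2-clade, which proves the first claim. Two different transpositions generate all permutations of three indices, so a distribution in two of the models has $\tau_{abc}$ fully symmetric.

Conversely, suppose $\tau_{abc}$ is fully symmetric, and apply the three matrices in its definition to the whole centered tensor. All second moments of a tensor in $L(\psi^+)$ are symmetric, and two of the three are equal. The new second moments
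$$\nu_{ab}\nu_{bc}^{-1}\nu_{ac},\qquad \nu_{ac}\nu_{bc}^{-1}\nu_{ab},\qquad \nu_{ac}\nu_{bc}^{-1}\nu_{ab}$$
are therefore equal and symmetric. The new third moment is $\tau_{abc}$. So the new tensor is fully symmetric, and lies in all three spaces $L$. Lemma \ref{lem:group} completes the proof.
\end{proof}

\begin{rmk}
In the coordinates of Section \ref{sec:dim} for $((a,b),c)$, the tensor $\tau_{abc}$ ranges freely over $S^2W\otimes W$ when the lower moments are held fixed. The regular distributions that fail to identify the tree thus have codimension exactly $m\binom{m+1}2-\binom{m+2}3=2\binom\kappa3$ in the model.
\end{rmk}

\section{Generic identifiability of trees for any number of states}\label{sec:one}

Suppose a leaf $d$ is a grandchild of the root of $\psi^+$, so that $\psi^+=((\psi_A^+,d),\psi_B^+)$ for subtrees on some clades $A$ and $B$. Moving the root to the pendant edge of $d$ gives the tree $\psi^+[d]=((\psi_A^+,\psi_B^+),d)$. Define
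$$\cR_\kappa(\psi^+)=\begin{cases}\{\psi^+\}&\text{if }\kappa\ge3,\\
\{\psi^+\}\cup\{\psi^+[d]: d\text{ is a leaf and a grandchild of the root}\}&\text{if }\kappa=2.\end{cases}$$

\begin{thm}\label{thm:one}
Let $\kappa\ge2$, and let $P\in\EE_\kappa(\psi^+)$ be generic. For every tree $\phi^+$ on $X$, the following are equivalent:
\begin{enumerate}
\item[(1)] $P\in\EE_\kappa(\phi^+)$;
\item[(2)] $P|_Y\in\EE_\kappa(\phi^+|_Y)$ for every set $Y$ of three or four taxa;
\item[(3)] $\phi^+\in\cR_\kappa(\psi^+)$.
\end{enumerate}
In particular, for $\kappa\ge3$ every rooted tree is generically identifiable. For $\kappa=2$, a rooted tree is generically identifiable if and only if no leaf is a grandchild of its root.
\end{thm}

\begin{proof}
Marginalization shows that (1) implies (2).

Suppose first that $\kappa\ge3$, so that (3) trivially implies (1). Lemma \ref{lem:free} gives a centered tensor in $L(\psi^+)$ with $\nu_{xy}=I$ for all pairs and $\nu_{xyz}=e_1\otimes e_1\otimes e_2$ for every displayed triple $((x,y),z)$. It is regular, and none of its tensors $\tau_{abc}=\nu_{abc}$ is fully symmetric. After clearing denominators, these properties are implied by the non-vanishing of certain polynomials, so they hold for generic $P$. By Proposition \ref{prop:tau}, (2) then forces $\phi^+$ and $\psi^+$ to have the same rooted triples, and hence to be equal.

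Now let $\kappa=2$, so that all moments are scalars. Call a set of taxa \emph{small} if its size is between 2 and $n-2$. We claim that (3) is equivalent to
\begin{equation}\label{eq:small}
\text{every small clade of $\phi^+$ is a clade of $\psi^+$.}
\end{equation}
The small clades of $\psi^+[d]$ are clades of $\psi_A^+$ or $\psi_B^+$, so (3) implies \eqref{eq:small}. Conversely, assume \eqref{eq:small}. If $\phi^+$ has no clade of size $n-1$, then all its clades are clades of $\psi^+$, and the trees are equal. Otherwise $\phi^+=((\phi_A^+,\phi_B^+),d)$, and $\psi^+$ is one of the three trees formed by joining $\phi_A^+$, $\phi_B^+$, and $d$. Then $\phi^+$ is $\psi^+$ or $\psi^+[d]$. This proves the claim.

To see that (2) implies \eqref{eq:small}, let $C$ be a small clade of $\phi^+$ that is not a clade of $\psi^+$. The smallest clade of $\psi^+$ containing $C$ contains some $c\notin C$, and both its child clades meet $C$. So there are $a,b\in C$ such that $\psi^+$ displays $((a,c),b)$. Since $C$ is small, there is another taxon $d\notin C$. Consider
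$$f=\nu_{ac}\nu_{bcd}-\nu_{bc}\nu_{acd},$$
a polynomial in $P|_Y$ for $Y=\{a,b,c,d\}$. As $\{a,b\}$ is a 2-clade of $\phi^+|_Y$, equations \eqref{eq:L} and \eqref{eq:equiv} show that $f$ vanishes on $\EE_2(\phi^+|_Y)$. On $\psi^+$, however, the sets $\{a,c\}$ and $\{b,c\}$ are inequivalent. Lemma \ref{lem:free} gives a centered tensor in $L(\psi^+)$ with $\nu_{ac}=2$, $\nu_{bc}=1$, and all third moments 1, at which $f=1$. So (2) fails for generic $P$.

Finally, we show that (3) implies (1) for every regular $P$. Let $\phi^+=\psi^+[d]$, with $A,B$ as above, and carry $P$ by $G^X$ to a regular centered $Q\in L(\psi^+)$. Then $\mu_{ad}(Q)$ has one non-zero value for all $a\in A$, and $\mu_{bd}(Q)$ has one non-zero value for all $b\in B$. Rescale by one scalar throughout $A$ and another throughout $B$ to make both values 1.

The result satisfies \eqref{eq:L} for $\phi^+$. The symmetry conditions are vacuous since $m=1$. The equalities for pairs within $A$ or within $B$ are inherited from $Q$. For $a\in A$ and $b\in B$ we have $Z\subseteq\{d\}$, and for pairs containing $d$ we have $Z=\emptyset$. These equalities hold by the rescaling and the centering. Thus $P\in\EE_2(\phi^+)$ by Lemma \ref{lem:group}.
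\end{proof}

\begin{ex}
Let $\kappa=2$. On three taxa, a generic distribution fits all three trees, in agreement with the computation in \cite{ALR23}. One from $(((a,b),c),d)$ also fits $(((a,b),d),c)$, and one from $((a,b),(c,d))$ fits all five rootings of its quartet. The smallest identifiable rooted tree is $(((a,b),(c,d)),e)$. In every case the unrooted tree is determined, as the flattening ranks in \cite{ALR23} already show.
\end{ex}

The proof for $\kappa\ge3$ also gives an estimator.

\begin{cor}
Let $\kappa\ge3$. For each three taxa, compute $\tau_{abc}$ from the empirical distribution of independent sites, and choose as the 2-clade the pair of indices whose exchange changes it least in norm. For generic $P\in\EE_\kappa(\psi^+)$, the probability that this returns all rooted triples of $\psi^+$ tends to 1 with the number of sites.
\end{cor}

\begin{proof}
At $P$ the change is zero for the correct pair and positive for the other two. Since $\tau_{abc}$ is continuous at regular tensors, the law of large numbers gives the claim.
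\end{proof}

\section{Generic identifiability of trees under EE mixtures}\label{sec:mix}

Let $\beta(\phi^+)$ be the largest number of pairwise disjoint clades of $\phi^+$ with at least three taxa each. In this section $r\ge2$ and $\ell=\lceil\log_2r\rceil$.

\begin{thm}\label{thm:mix}
Let $\kappa\ge2$, let $\psi^+$ be any tree, and let $P=\sum_jw_jP_j\in\EE^r_\kappa(\psi^+)$ arise from generic parameters. Then for every tree $\phi^+$ with $\beta(\phi^+)\ge14\ell+9$,
$$P\in\EE_\kappa^r(\phi^+)\quad\text{if and only if}\quad\phi^+\in\cR_\kappa(\psi^+).$$
Moreover, every representation of $P$ as an $r$-class mixture on such a tree has, up to the order of the classes, the weights $w_j$ and the class marginalizations $P_j|_Y$ for $|Y|\le4$.
\end{thm}

Thus for $\kappa\ge3$ the rooted tree is generically identifiable among trees with $\beta\ge14\ell+9$. Nothing is assumed about the competing parameters on $\phi^+$, and the clades need not be known in advance.

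The proof has two cases, according to whether few or many of the clades of $\phi^+$ are shared by $\psi^+$. In both we keep only the moments of order at most one within each chosen clade. This is the truncation in Sumner's subflattenings \cite{Sum17}, applied here to many clades at once.

For $A\subseteq X$, let $E_A=\RR\oplus\bigoplus_{a\in A}W$, and let $\rho_A:V^{\otimes A}\to E_A$ be the projection onto the moments of order at most one. For $g\in G^X$ define the injective linear map
$$\gamma_A(g):V\to E_A,\qquad(t;y)\mapsto\big(t;(H_ay+tz_a)_{a\in A}\big).$$
Its image $\Gamma_A(g)$ has dimension $\kappa$.

\begin{lemma}\label{lem:trunc}
Let $A_1,\dots,A_k$ be disjoint clades of $\psi^+|_Y$, and let $Y'$ be obtained from $Y$ by keeping only one taxon from each $A_i$. For $Q\in L(\psi^+)$ and $g\in G^X$,
$$\Big(\bigotimes_i\rho_{A_i}\otimes\id\Big)(gQ)|_Y=\Big(\bigotimes_i\gamma_{A_i}(g)\otimes\bigotimes_{x\in Y\setminus\bigcup_iA_i}g_x\Big)Q|_{Y'}.$$
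\end{lemma}

\begin{proof}
For $g=\id$, this says that a moment of $Q|_Y$ involving at most one taxon from each $A_i$ does not depend on which taxa of the $A_i$ are used. That follows from the first condition in \eqref{eq:L}, changing one taxon at a time. The general case follows since $\rho_A$ intertwines the action of $g$ with the map $(t;(y_a))\mapsto(t;(H_ay_a+tz_a))$ of $E_A$.
\end{proof}

When many clades are not shared, a dimension count separates the models.

\begin{prop}\label{prop:few}
Suppose $\phi^+$ has $10\ell+6$ pairwise disjoint clades, none of which is a clade of $\psi^+$. Then a generic $P\in\EE_\kappa^r(\psi^+)$ does not lie in $\EE_\kappa^r(\phi^+)$.
\end{prop}

\begin{proof}
Call these clades $A_i$, and let $k=2\ell+2$. Each $A_i$ is the disjoint union of the maximal clades of $\psi^+$ that it contains, and there are at least two of them. Choose $a_i,b_i\in A_i$ from different ones. For $x\in\{a_i,b_i\}$, let $D(x)$ be the maximal clade containing $x$, and let $v(x)$ be the parent of its root in $\psi^+$. By maximality, the other child clade of $v(x)$ contains a taxon $c(x)\notin A_i$.

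Join $i$ to $j$ if $c(a_i)$ or $c(b_i)$ lies in $A_j$. Any $t$ vertices of this graph span at most $2t$ edges, so every subgraph has a vertex of degree at most 4, and the graph is 5-colorable. As it has $5(k-1)+1$ vertices, it has an independent set of size $k$, which we number $1,\dots,k$. The set $Z=\{c(a_i),c(b_i):i\le k\}$ is then disjoint from $A_1,\dots,A_k$.

Call $S\subseteq\{a_1,b_1,\dots,a_k,b_k\}$ \emph{admissible} if it contains at most one taxon from each pair. Let $\pi(P)$ list, for all admissible $S$, the entries of $\mu_{S\cup Z}(P)$ whose indices in $Z$ all equal 1. This defines a linear map
$$\pi:V^{\otimes X}\to E=\bigotimes_{i=1}^kE_{\{a_i,b_i\}},\qquad\dim E=(2\kappa-1)^k.$$

We first show that $\pi$ maps the normalized tensors in $L(\psi^+)$ onto $E$. Let $S$ be admissible and $x\in\{a_i,b_i\}$ with $i\le k$. One child clade of $v(x)$ contains $c(x)\in Z$, while the other, $D(x)$, can meet $S\cup Z$ only in $x$. Hence
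$$v(x)\in N(S\cup Z)\quad\text{if and only if}\quad x\in S,$$
and the sets $S\cup Z$ are pairwise inequivalent on $\psi^+$. Moreover, if $x\in S$ lies in a 2-clade of $\psi^+|_{S\cup Z}$, its partner is $c(x)$. So no 2-clade lies within $S$.

Take a standard basis tensor of $W^{\otimes(S\cup Z)}$ whose indices in $Z$ all equal 1, and sum the distinct tensors in its orbit under exchanges of 2-clades. Every other term of this sum has an index in $Z$ different from 1. By Lemma \ref{lem:free}, we may assign the sum to the class of $S\cup Z$ and zero to the other classes. In this way $\pi(L(\psi^+))$ contains every standard basis vector of $E$. Since $\mu_\emptyset$ is free and does not affect $\pi$, the normalized tensors already map onto $E$.

Now consider $\phi^+$, and let $Y=Z\cup\{a_1,b_1,\dots,a_k,b_k\}$. Each $\{a_i,b_i\}=Y\cap A_i$ is a clade of $\phi^+|_Y$. By Lemma \ref{lem:trunc}, for $Q\in L(\phi^+)$,
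$$\pi(gQ)\in\bigotimes_{i=1}^k\Gamma_{\{a_i,b_i\}}(g).$$
This space has dimension $\kappa^k$. Its $i$th factor is unchanged if $(g_{a_i},g_{b_i})$ is replaced by $(\id,g_{b_i}g_{a_i}^{-1})$, and $\dim G=\kappa(\kappa-1)$. Thus $\pi(\EE_\kappa^r(\phi^+))$ lies in the image of a polynomial map in $r(\kappa^k+k\kappa(\kappa-1))$ variables. Since $k\ge4$ we have $k\le\kappa^{k-2}$, so this number is at most
$$2r\kappa^k\le2^{\ell+1}\kappa^k<(3\kappa/2)^k\le(2\kappa-1)^k.$$
Some non-zero polynomial $f$ on $E$ therefore vanishes on $\pi(\EE_\kappa^r(\phi^+))$. Taking all $g_j=\id$ and all $Q_j$ equal, the surjectivity above shows that $f(\pi(P))$ is a non-zero polynomial in the parameters on $\psi^+$.
\end{proof}

When many clades are shared, they can be used to tell the classes apart.

\begin{prop}\label{prop:many}
Suppose $\psi^+$ and $\phi^+$ share $4\ell+4$ pairwise disjoint clades, each with at least three taxa. Let $P=\sum_jw_jP_j\in\EE^r_\kappa(\psi^+)$ arise from generic parameters. If also $P=\sum_jw_j'P_j'$ is an $r$-class mixture on $\phi^+$, then after reordering its classes, $w_j'=w_j$ and $P_j'|_Y=P_j|_Y$ for all $j$ and all $Y$ with $|Y|\le4$.
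\end{prop}

\begin{proof}
Fix $Y$, and choose $4\ell$ of the shared clades that avoid it. Pair them as $(A_i,B_i)$, $1\le i\le2\ell$, so as to minimize the total length of the paths in $\psi^+$ joining the roots of paired clades. These paths are edge-disjoint, since two paths through one edge could be re-paired to give a smaller total. The subtrees $T_i$ spanning $A_i\cup B_i$ are then also edge-disjoint. As $\psi^+$ has maximum degree 3, they are vertex-disjoint.

Let $A=\bigcup_iA_i$. For any tensor $P$, regard
$$\Phi(P)=\Big(\bigotimes_i\rho_{A_i}\otimes\id\Big)P$$
as a matrix, with columns in $\bigotimes_iE_{A_i}$ and rows in $V^{\otimes(X\setminus A)}$. Write $P_j=g_jQ_j$. By Lemma \ref{lem:trunc}, the columns of $\Phi(P_j)$ lie in the $\kappa^{2\ell}$-dimensional space
$$U_j=U_j^-\otimes U_j^+,\qquad U_j^-=\bigotimes_{i\le\ell}\Gamma_{A_i}(g_j),\quad U_j^+=\bigotimes_{i>\ell}\Gamma_{A_i}(g_j).$$

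\emph{Step 1: Generically, each of the families $\{U_j^-\}$ and $\{U_j^+\}$ is linearly independent.}
This is the non-vanishing of a minor, so one example suffices. On a clade $C$ with at least three taxa, let $\Gamma^0=\Gamma_C(\id)$. Let $\Gamma^1=\Gamma_C(g)$, where $g$ acts at the first three taxa by sending $y$ to $y$, $2y$, and $y+te_1$. A vector in both spaces has $y=2y=y+te_1$, so $\Gamma^0\cap\Gamma^1=0$. Over $\ell$ clades, the $2^\ell\ge r$ tensor products of these spaces are therefore independent, and we give a different one to each class. It follows that $\{U_j\}$ is independent. The same holds for the corresponding spaces built from the $B_i$.

\emph{Step 2: Generically, the column space of $\Phi(P)$ is $\bigoplus_jU_j$.}
Choose one taxon from each $A_i$ and each $B_i$. Let $F(Q)$ be the $\kappa^{2\ell}\times\kappa^{2\ell}$ flattening of the marginalization of $Q$ to these taxa, with those from the $A_i$ indexing rows. We show that $F(Q)$ is invertible for some normalized $Q\in L(\psi^+)$, using disjoint paths as in \cite{SFB21}.

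Consider the Jukes-Cantor distribution on $\psi^+$ with $J_1$ on the edges of the $T_i$ and $J_\delta$ on all other edges. As $\delta\to0$ its flattening tends to $\kappa^{-2\ell}I$, so it is invertible for small $\delta>0$. Apply invertible maps $J_\lambda$ at the leaves to make the product of the parameters the same on every path from the root to a leaf. This preserves the rank. The result lies in $L(\psi^+)$, because given the state at $\MRCA(a,b)$, the states at $a$ and $b$ are identically distributed, and independent of each other and of the taxa outside $\langle a,b\rangle$.

Now apply $\bigotimes_i\rho_{B_i}$ to the rows of $\Phi(P)$ and marginalize the remaining taxa. By Lemma \ref{lem:trunc} this gives
$$\sum_{j=1}^rw_j\Big(\bigotimes_i\gamma_{A_i}(g_j)\Big)F(Q_j)\Big(\bigotimes_i\gamma_{B_i}(g_j)\Big)^T.$$
Generically every $w_jF(Q_j)$ is invertible, so by Step 1 this matrix has rank $r\kappa^{2\ell}$. Hence $\Phi(P)$ has at least this rank, and its columns span $\bigoplus_jU_j$.

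\emph{Step 3: Any representation on $\phi^+$ gives the same spaces $U_j$.}
The $A_i$ are clades of $\phi^+$, so the columns of $\Phi(P_j')$ lie in a space $\tilde U_j=\tilde U_j^-\otimes\tilde U_j^+$ of the same form and dimension. By Step 2, $\bigoplus_jU_j\subseteq\sum_j\tilde U_j$. Comparing dimensions, the two spaces are equal and the second sum is direct.

In bases adapted to the independent families of Step 1, an element of $\bigoplus_jU_j^-\otimes U_j^+$ is a block diagonal matrix. If it has rank one, it lies in a single $U_j$. So for fixed $p$, the vector space $\tilde U_p^-\times\tilde U_p^+$ is covered by the $r$ algebraic sets $\{(x,y):x\otimes y\in U_j\}$, and one of them must be the whole space. For that $j$ we have $\tilde U_p\subseteq U_j$, and so $\tilde U_p=U_j$. Since the $\tilde U_p$ are independent, we may reorder them so that $\tilde U_j=U_j$ for all $j$.

Projecting the columns of $\Phi(P)$ onto $U_j$ now gives $w_j\Phi(P_j)=w_j'\Phi(P_j')$. The row of $\Phi$ belonging to the moment of order zero in every $A_i$ is the marginalization to $X\setminus A$, which contains $Y$. Thus $w_j=w_j'$ and $P_j|_Y=P_j'|_Y$. There are finitely many $Y$, and generic weights are distinct, so one ordering serves for all of them.
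\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mix}]
If $\phi^+\in\cR_\kappa(\psi^+)$, then every $P_j$ lies in $\EE_\kappa(\phi^+)$ by Theorem \ref{thm:one}, so $P\in\EE_\kappa^r(\phi^+)$.

Conversely, suppose $P\in\EE_\kappa^r(\phi^+)$, and choose $14\ell+9$ disjoint clades of $\phi^+$ with at least three taxa each. By Proposition \ref{prop:few}, at most $10\ell+5$ of them fail to be clades of $\psi^+$. At least $4\ell+4$ are therefore shared, and Proposition \ref{prop:many} gives the claims on weights and marginalizations. In particular $P_1$ satisfies condition (2) of Theorem \ref{thm:one}, so $\phi^+\in\cR_\kappa(\psi^+)$. As there are finitely many trees, the genericity conditions can be imposed for all $\phi^+$ at once.
\end{proof}

The hypothesis on clades holds for most large trees, even when $r$ is exponentially large.

\begin{cor}
Let $\kappa\ge3$. For all sufficiently large $n$ and all $r\le2^{n/130}$, the rooted tree is generically identifiable under $\EE_\kappa^r$ among $n$-taxon trees with $\beta\ge n/9$. The probability of this set of trees tends to 1 under both the Yule-Harding and the uniform distribution.
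\end{cor}

\begin{proof}
For large $n$ we have $14\lceil n/130\rceil+9\le n/9$, which gives the first claim. Distinct 3-clades are disjoint, so $\beta$ is at least their number. Under the two distributions this number has mean asymptotic to $n/6$ and $n/8$, respectively, and variance $O(n)$ \cite[Table 1]{CTW20}. Chebyshev's inequality gives the second claim.
\end{proof}

\begin{rmk}
These results concern generic points of the EE model and its mixtures. A mechanistic submodel may lie in the exceptional set, as the appendix of \cite{ALR23} illustrates with the Jukes-Cantor coalescent model. An analytically parameterized submodel inherits our conclusions if the relevant polynomials are non-zero at one of its points.
\end{rmk}

\section{Non-identifiability for mixtures with many classes}\label{sec:fail}

In view of \cite{RS12}, one might hope to replace the hypothesis on $\beta$ by a lower bound on the number of taxa. We show here that this is impossible, and that $\beta$ must grow logarithmically with $r$.

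\begin{thm}\label{thm:fail}
Let $\kappa\ge2$. Let $\psi_A^+$ and $\phi_A^+$ be any trees on a set $A\subseteq X$ of $s\ge3$ taxa, and attach the remaining taxa one at a time to form
$$\psi^+=(\cdots((\psi_A^+,x_1),x_2),\dots,x_{n-s}),\qquad\phi^+=(\cdots((\phi_A^+,x_1),x_2),\dots,x_{n-s}).$$
If $r\ge2^{s-1}$, then a non-empty open set of parameters for $\EE_\kappa^r(\psi^+)$ gives distributions in $\EE_\kappa^r(\phi^+)$.
\end{thm}

\begin{proof}
Call a moment $\mu_S$ \emph{low} if $|S\cap A|\le1$, and \emph{high} otherwise. The tensors whose low moments vanish form the $G^X$-invariant space $K=\ker\rho_A\otimes V^{\otimes(X\setminus A)}$.

On either tree, a pair $a,b$ not contained in $A$ has $\langle a,b\rangle\supseteq A$, so its conditions in \eqref{eq:L} involve only low moments. For a pair within $A$, each condition involves only low moments or only high ones. The low conditions for such a pair are $\mu_{Z\cup\{a\}}=\mu_{Z\cup\{b\}}$ for $Z\subseteq X\setminus A$. Thus the conditions on low moments are the same for both trees, and there is a space $L_0$ with
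$$L(\psi^+)=L_0\oplus(L(\psi^+)\cap K),\qquad L(\phi^+)=L_0\oplus K',$$
where $K'=\big(L(\phi_A^+)\cap\ker\rho_A\big)\otimes V^{\otimes(X\setminus A)}$.

We claim that for generic $g_1,\dots,g_r$ the linear map
\begin{equation}\label{eq:onto}
(K')^r\to K,\qquad(\eta_j)\mapsto\sum_jg_j\eta_j
\end{equation}
is onto. The factor $V^{\otimes(X\setminus A)}$ plays no role, so we may take $X=A$, and it suffices to find one example. Take all translations to be zero. The subspaces that Lemma \ref{lem:free} provides for different equivalence classes on $\phi_A^+$ then map into separate groups of moments. So it is enough to show that, for each equivalence class, generic linear parts give all values of the moments in that class. For this we may again use a single example, and its linear parts may be singular.

Fix an equivalence class with $p\ge2$ slots, of sizes $s_1,\dots,s_p$, whose induced tree has $q\le p/2$ 2-clades. Let $D=\operatorname{diag}(1,\dots,m)$. Since the diagonal entries of $D$ are distinct,
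\begin{equation}\label{eq:sym}
S^2W+(D\otimes I)S^2W=W\otimes W.
\end{equation}
Use one value of $j$ for each member $S$ of the equivalence class and each subset of the 2-clades of $\phi_A^+|_S$. Take the linear part to be $D$ at the first taxon of each 2-clade in the subset, $I$ at the other taxa of $S$, and $0$ off $S$. Only the moment $\mu_S$ survives, and by \eqref{eq:sym} the $2^q$ values of $j$ belonging to $S$ together give all of $W^{\otimes S}$. The number of values used is
$$2^q\prod_is_i\le2^{q+s-p}\le2^{s-1}\le r,$$
which proves the claim.

Choose $(g_j^*)$ near the identity so that \eqref{eq:onto} is onto and every $g_j^*u^{\otimes X}$ has positive entries. Near $(g_j^*)$, the map \eqref{eq:onto} has a right inverse depending continuously on $(g_j)$. Consider any parameters on $\psi^+$ with $g_j$ near $g_j^*$ and $w_jQ_j$ near $u^{\otimes X}/r$. Since $u^{\otimes X}$ lies in both $L(\psi^+)$ and $L(\phi^+)$, we can write
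$$w_jQ_j=u^{\otimes X}/r+\delta_j+\zeta_j,\qquad\delta_j\in L_0,\ \zeta_j\in K,$$
with $\delta_j,\zeta_j$ small. The right inverse gives small $\eta_j\in K'$ with $\sum_jg_j\eta_j=\sum_jg_j\zeta_j$. Then
$$P=\sum_jg_j\big(u^{\otimes X}/r+\delta_j+\eta_j\big).$$
Each summand lies in $\cC(\phi^+)$, and has positive entries if the neighborhood is small enough. By Lemma \ref{lem:group}, $P\in\EE_\kappa^r(\phi^+)$.
\end{proof}

With $s=3$, this shows that four classes prevent generic identifiability of even the unrooted topology of a caterpillar, for every $n\ge4$ and every $\kappa$. In general we obtain the following bounds.

\begin{cor}
Let $b\ge9$, $n\ge3b$, and $\kappa\ge2$. Consider the statement that, for all $n$-taxon trees $\psi^+,\phi^+$ with $\beta\ge b$, a generic distribution in $\EE_\kappa^r(\psi^+)$ lies in $\EE_\kappa^r(\phi^+)$ only if $\phi^+\in\cR_\kappa(\psi^+)$. It is true for $r\le2^{\lfloor(b-9)/14\rfloor}$ and false for $r\ge2^{3b-1}$.
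\end{cor}

\begin{proof}
The first claim follows from Theorems \ref{thm:one} and \ref{thm:mix}. For the second, apply Theorem \ref{thm:fail} with $s=3b$, where $\psi_A^+$ has $b$ 3-clades and $\phi_A^+$ differs from it in the resolution of one of them. Then $\psi^+$ and $\phi^+$ have different unrooted topologies, so $\phi^+\notin\cR_\kappa(\psi^+)$.
\end{proof}

The number of classes that can be tolerated is thus $2^{\Theta(b)}$, with constants independent of $n$ and $\kappa$. We have not determined the best constant in the exponent.

\end{document}
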